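# Globally Optimal Personalized Cross-Silo Federated Learning with Non-Convex Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence guarantee of FedAMP (Huang et al. 2021) requires a convex attention term, which excludes every bounded attention function. We remove this requirement and determine the cost of doing so. For $m$ clients with convex losses and any attention-inducing function, we find an $\epsilon$-optimal solution in $\mathcal O(\epsilon^{-(m^2-m+2)/4})$ communication rounds, in every dimension. We prove that this exponent is optimal for deterministic methods, already for the negative exponential attention used by FedAMP. We also give a randomized method that reaches normalized accuracy $\delta$ in $\exp(\tilde{\mathcal O}(\delta^{-2}))$ rounds, independently of the number of clients. The power $\delta^{-2}$ is optimal as well.

## 1 Introduction

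Clients with non-IID data benefit from collaborating with some partners and not with others. Huang et al. (2021) model this by giving each client its own model and penalizing each pair of models by a concave function of their squared distance. Their method, FedAMP, alternates an aggregation step on a server with a proximal step on each client.

Their Theorem 1 guarantees an $\epsilon$-optimal solution in $\mathcal O(\epsilon^{-2})$ rounds. It assumes convex losses, bounded subgradients along the iterates, and a convex attention term. Under the same convexity assumptions, standard acceleration improves the bound to $\mathcal O(\epsilon^{-1/2})$.

The convexity of the attention term is the more serious restriction. Huang et al. list three attention functions: the negative exponential, the smoothly clipped absolute deviation (SCAD), and the minimax concave penalty (MCP). All three are bounded, and a bounded convex function on a vector space is constant. Their global guarantee therefore applies to none of the three, even with least-squares losses. Their Theorem 2 allows non-convexity but gives only an approximate stationary point.

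In this paper, we keep the objective and the clients' proximal step, and ask how many rounds the server needs to reach a *global* optimum. We make the following contributions.

First, we determine the optimal deterministic rate for every fixed number of clients. Our method GlobalAMP works for every attention-inducing function, needs no bound on subgradients, and takes $\mathcal O(\epsilon^{-(m^2-m+2)/4})$ rounds. We prove a matching lower bound for each of the three functions above. The same method takes only $\mathcal O(\epsilon^{-1/2})$ rounds when the attention term is convex. It also does so for negative exponential attention under a growth condition that holds generically.

Second, we show that the dependence on $m$ can be removed. Our method PoolAMP takes $\exp(\tilde{\mathcal O}(\delta^{-2}))$ rounds for all $m$. We prove that $\exp(\Omega(\delta^{-2}))$ rounds are necessary in the worst case, even with randomization.

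## 2 Related Works

Our work is related to regularized personalized federated learning, structured global optimization, and oracle lower bounds.

For convex quadratic coupling, Hanzely et al. (2020) and Sadiev et al. (2021) give optimal methods and lower bounds. For convex attention terms, accelerated proximal gradient methods have error $\mathcal O(K^{-2})$ after $K$ rounds (Tseng 2008; Beck and Teboulle 2009). For smooth non-convex coupling, proximal gradient methods find an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ rounds (Nesterov 2013), which improves the $\mathcal O(\epsilon^{-4})$ bound of Huang et al. Yu et al. (2022) analyze a splitting method for non-convex pairwise fusion. None of these results gives global optimality for general convex losses with non-convex attention.

Writing a concave function of a squared distance as a minimum of quadratics goes back to Geman and Reynolds (1992). Branching on separable non-convex terms goes back to Falk and Soland (1969). Vavasis (1992) solves quadratic programs with $r$ negative eigenvalues through $\mathcal O(\epsilon^{-r/2})$ convex subproblems, and Pirani (2026) bounds subproblem counts for difference-of-convex functions. GlobalAMP adapts these ideas, and its upper bound is the elementary part of this paper. The new point is that no deterministic method can do better by sharing queries between subproblems.

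PoolAMP uses exhaustive sampling (Arora, Karger, and Karpinski 1999), enumeration of Maurey's sparse approximations (Pisier 1981; Barman 2015), and multilevel Monte Carlo (Giles 2008). The difficulty in our setting is that the vectors to be sampled are unknown, and can be obtained only through earlier queries.

Our lower bounds use the resisting oracle of Nemirovski and Yudin (1983) and the idea of splitting a chain between clients (Arjevani and Shamir 2015; Woodworth and Srebro 2016). Those arguments bound the progress along one chain. We need to bound the total progress along many chains that a method may mix in a single query, and we do so with a determinant potential.

## 3 Personalized Federated Learning Problem

There are $m\ge2$ clients with losses $F_i$ and models $w_i\in\mathbb R^d$. Write $W=[w_1,\dots,w_m]$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The problem of Huang et al. is

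$$
\min_W\ \mathcal G(W):=\mathcal F(W)+\lambda\mathcal A(W),\qquad
\mathcal F(W)=\sum_{i}F_i(w_i),\quad
\mathcal A(W)=\sum_{i<j}A(|w_i-w_j|^2), \tag{1}
$$

where $\lambda>0$.

**Definition 1** (Huang et al. 2021). A non-linear function $A:[0,\infty)\to\mathbb R$ is *attention-inducing* if $A(0)=0$, it is non-decreasing and concave, it is continuously differentiable on $(0,\infty)$, and $a:=\lim_{t\downarrow0}A'(t)$ is finite.

We take $A$ to be continuous at $0$, as is needed for $\nabla\mathcal A$ to exist, and set $A'(0)=a$. Let

$$
N=\binom m2,\qquad L=2\lambda am,\qquad q(W)=\big(|w_i-w_j|^2\big)_{i<j}\in\mathbb R^N .
$$

**Definition 2.** In one *round*, the server sends each client a cloud model $u_i$ and a step size $\gamma_i>0$. The client returns

$$
w_i=\operatorname{prox}_{\gamma_iF_i}(u_i):=\arg\min_w\ F_i(w)+\frac{|w-u_i|^2}{2\gamma_i}
$$

and the number $F_i(w_i)$.

This is the client step of FedAMP, with one extra scalar in the reply. The server knows $A$ and $\lambda$, and its own computation is not counted. A solution $W$ is *$\epsilon$-optimal* if $\mathcal G(W)\le\mathcal G^*+\epsilon$, where $\mathcal G^*=\inf\mathcal G$.

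The server is also given a bound $R$ on the norm of a minimizer. Since $\mathcal A$ is translation invariant, any common initial model can serve as the origin. We call $\delta=\epsilon/(LR^2)$ the *normalized accuracy*.

## 4 Global Attentive Message Passing

In this section, we first recall a method for convex coupling. We then describe our two methods and explain how they search over collaborations.

### 4.1 A General Method

Let $H$ be a differentiable function known to the server. Set $W^0=Z^0=0$ and $\theta_1=1$, and define $\theta_k>0$ by $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$. The *accelerated run* on $\mathcal F+H$ is

$$
\begin{aligned}
Y^k&=(1-\theta_k)W^{k-1}+\theta_kZ^{k-1},\\
W^k&=\operatorname{prox}_{\mathcal F/L}\big(Y^k-\nabla H(Y^k)/L\big),\\
Z^k&=Z^{k-1}+(W^k-Y^k)/\theta_k .
\end{aligned}
$$

Each step takes one round.

For $s\in[0,\infty)^N$, replacing $A$ by its tangents gives the convex majorant

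$$
\mathcal G_s(W)=\mathcal F(W)+\lambda\sum_{e=1}^N\big[A(s_e)+A'(s_e)(q_e(W)-s_e)\big]\ \ge\ \mathcal G(W). \tag{2}
$$

Its coupling term is a quadratic with $L$-Lipschitz gradient, because $\sum_eq_e(W)\le m\|W\|^2$.

### 4.2 GlobalAMP

On $[0,2R^2]$, define the continuous and strictly increasing function

$$
\tau(t)=\frac{t}{2R^2}+1-\frac{A'(t)}{a}.
$$

Let $\mathcal T_n=\{t:n\tau(t)\in\mathbb Z\}$, which has at most $2n+1$ points. The *parent* of $s\in\mathcal T_{2n}^N$ is obtained by rounding each coordinate down to $\mathcal T_n$. Put $\epsilon_n=mLR^2/(2n^2)$.

**Algorithm 1: GlobalAMP.** Initially all of $\mathcal T_1^N$ is active. For $n=1,2,4,\dots$:

1. For each active $s\in\mathcal T_n^N$, compute $W_s$ by $2n$ steps of the accelerated run on $\mathcal G_s$.
2. Keep those $s$ for which $\mathcal G_s(W_s)$ is within $\epsilon_n$ of the smallest such value.
3. Activate the elements of $\mathcal T_{2n}^N$ whose parents were kept.

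These steps use the odd rounds. The even rounds carry out one uninterrupted accelerated run on $\mathcal G$ itself. At any time, the output is the best solution seen so far.

### 4.3 PoolAMP

We describe PoolAMP in normalized units, where models are divided by $R/\sqrt m$ and the losses are $f_i(w)=mF_i(Rw/\sqrt m)/(LR^2)$. Let $C$ be a sufficiently large absolute constant.

A *script* is a sequence of queries that builds a list of vectors, called *atoms*. Initially the only atom is $0$. Each query specifies:

- a client;
- a multiple $b$ of $\delta$ in $(0,2]$;
- a power of two $\mu\in[1,\delta^{-C}]$;
- a non-empty list of indices of earlier atoms, with repetitions allowed.

The client receives step size $1/b$, and its cloud model is $\mu$ times the average of the listed atoms. Two atoms are then appended: the reply, and its difference from the preceding reply, if any. Each is scaled to unit length unless it is zero. The *size* of a script is the total length of its lists.

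**Algorithm 2: PoolAMP.**

1. Draw a random pool of clients, as specified in Appendix B. Stop if it has more than $\delta^{-C}$ members.
2. Run every script of size at most $Q=C\delta^{-2}\log^3(1/\delta)$ whose clients lie in the pool.
3. For each script, form a $\delta$-net of the ball of radius $\delta^{-C}$ in the span of its atoms. Broadcast each net point to all clients, with each of the step sizes $1/b$.
4. Choose one past reply from each client so that the combination minimizes $\mathcal G$.

Step 4 needs no communication, since the server has the loss of every reply.

### 4.4 Collaboration in the Two Methods

If the collaboration weights $A'(|w_i^*-w_j^*|^2)$ at a global minimizer were known, the remaining problem would be convex. GlobalAMP searches over these weights directly.

PoolAMP searches over short descriptions of a message passing process that uses the correct weights. The process takes about $1/\delta$ steps, and about $1/\delta$ sampled messages suffice per step. Each message depends on earlier ones, but most messages need to be reproduced only coarsely. We show that the whole description has size $\tilde{\mathcal O}(\delta^{-2})$, whatever the number of clients.

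## 5 Convergence Analysis

In this section, we bound the number of rounds that the two methods need under the following assumption.

**Assumption 1.** Each $F_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $A$ is attention-inducing, and $\mathcal G$ has a global minimizer $W^*$ with $\|W^*\|\le R$.

We start with the guarantee for a fixed number of clients.

**Theorem 1.** *Under Assumption 1, GlobalAMP has the following properties.*

*(a) For $0<\epsilon\le LR^2$, it finds an $\epsilon$-optimal solution within*

$$
4\left(\frac{18\,mLR^2}{\epsilon}\right)^{(m^2-m+2)/4}
$$

*rounds.*

*(b) If $\mathcal A$ is convex, its error after $K\ge2$ rounds is at most $8LR^2/K^2$.*

*(c) Suppose that $A$ is twice continuously differentiable on $[0,\infty)$ with $A''<0$. Suppose also that, for some $C_0$ and all small $\epsilon$, every $\epsilon$-optimal $W$ satisfies*

$$
|q(W)-q(W^*)|\le C_0\sqrt\epsilon. \tag{3}
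$$

*Then $\mathcal O(\epsilon^{-1/2})$ rounds suffice, with a constant that depends on the instance.*

Part (b) is the known accelerated rate. We include it so that Theorem 1 covers the convex setting of Huang et al. Part (c) applies to the negative exponential $A(t)=1-e^{-t/\sigma}$.

Condition (3) is generic in the following sense. If $\mathcal F$ has bounded sublevel sets, then (3) holds for the losses $\mathcal F(W)-\langle X,W\rangle$ for almost every $X$ near $0$. Appendix A proves Theorem 1 and this claim.

Next, we give a guarantee that does not depend on $m$.

**Theorem 2.** *Under Assumption 1, let $0<\delta=\epsilon/(LR^2)\le1/2$. Run PoolAMP with parameter $c\delta$, for a small absolute constant $c$. With probability at least $9/10$, it finds an $\epsilon$-optimal solution within*

$$
\exp\!\big(\mathcal O(\delta^{-2}\log^4(1/\delta))\big)
$$

*rounds. The implied constant is absolute.*

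Theorem 2 implies that a fixed normalized accuracy costs a bounded number of rounds, although there are $N$ unknown collaboration weights. The proof is in Appendix B.

## 6 Lower Bounds on the Number of Rounds

In this section, we show that neither exponent can be improved. The bounds apply to all methods that communicate as in Definition 2, with arbitrary queries and outputs. They hold even for real-valued convex losses with Lipschitz gradients, where the Lipschitz constant may depend on $\epsilon$.

**Theorem 3.** *Fix $m\ge2$, $\lambda>0$, and an attention-inducing $A$. Suppose that $A$ is twice continuously differentiable near some $t_0>0$ with*

$$
0<mA'(t_0)<-2t_0A''(t_0). \tag{4}
$$

*Then there are $R,c>0$ such that, for every small enough $\epsilon$, the following holds in some finite dimension. Every deterministic method that is $\epsilon$-optimal on all instances satisfying Assumption 1 needs at least*

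$$
c\,\epsilon^{-(m^2-m+2)/4}
$$

*rounds in the worst case.*

For the negative exponential, (4) holds whenever $t_0>m\sigma/2$. For SCAD and MCP, it holds just below the point where $A'$ reaches zero. For each of these functions, Theorems 1 and 3 therefore give the optimal deterministic rate

$$
\Theta\big(K^{-4/(m^2-m+2)}\big).
$$

In particular, a deterministic $K^{-1/2}$ guarantee like that of Huang et al. is possible for their three attention functions exactly when $m\le3$. The proof of Theorem 3 is in Appendix C.

**Theorem 4.** *For every even $m$, there are $A$, $\lambda$, $R$ and a dimension $d=\mathcal O(m^2)$ with the following property. Suppose that a randomized method reaches normalized accuracy $\delta=2^{-20}/m$ within $K$ rounds, with probability at least $1/2$ on every instance satisfying Assumption 1. Then*

$$
K\ge \frac{e^{m^2/12}}{2m}-2 .
$$

Theorems 2 and 4 show that the randomized round complexity, in the worst case over $m$, $d$ and $A$, is $\exp(\tilde\Theta(\delta^{-2}))$. The proof of Theorem 4 is in Appendix D.

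## 7 Conclusions

We extended the global guarantee for attentive message passing from convex attention terms to all attention-inducing functions. We determined the optimal deterministic exponent for each fixed number of clients. We also determined the worst-case randomized complexity over all numbers of clients, up to logarithmic factors in the exponent.

The results concern convex losses and count communication only. PoolAMP is a complexity bound rather than a practical method. Two questions remain open: whether Theorem 3 extends to randomized methods, and whether Theorem 2 can be improved for the negative exponential specifically.

## Appendix A: Proof of Theorem 1

We use the standard accelerated bound, stated for an arbitrary comparison point.

**Lemma 1** (Tseng 2008; Beck and Teboulle 2009). *Let $H$ be convex and differentiable, with*

$$
H(X)\le H(Y)+\langle\nabla H(Y),X-Y\rangle+\tfrac L2\|X-Y\|^2\quad\text{for all }X,Y.
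$$

*Then the accelerated run on $\Phi=\mathcal F+H$ satisfies $\Phi(W^k)\le\Phi(W)+2L\|W\|^2/(k+1)^2$ for every $W$ and every $k\ge1$.*

*Proof.* The proximal gradient inequality gives $\Phi(W^k)\le\Phi(X)+\frac L2(\|X-Y^k\|^2-\|X-W^k\|^2)$ for all $X$. Take $X=(1-\theta_k)W^{k-1}+\theta_kW$ and write $\Delta_k=\Phi(W^k)-\Phi(W)$. Then

$$
\frac{\Delta_k}{\theta_k^2}\le\frac{\Delta_{k-1}}{\theta_{k-1}^2}+\frac L2\big(\|W-Z^{k-1}\|^2-\|W-Z^k\|^2\big),
$$

where the first term on the right is absent for $k=1$. Sum over $k$ and use $\theta_k\le2/(k+1)$. ∎

**Part (a).** Each coordinate of $q(W^*)$ lies in $[0,2R^2]$. Let $s^n$ be its coordinatewise rounding down to $\mathcal T_n$. If $t$ is rounded down to $s$, then $t-s\le2R^2/n$ and $A'(s)-A'(t)\le a/n$. Hence

$$
A(s)+A'(s)(t-s)-A(t)\le(A'(s)-A'(t))(t-s)\le 2aR^2/n^2 .
$$

Summing over pairs gives $\mathcal G_{s^n}(W^*)\le\mathcal G^*+(m-1)LR^2/(2n^2)$. If $s^n$ is active, Lemma 1 then gives

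$$
\mathcal G_{s^n}(W_{s^n})\le\mathcal G^*+\epsilon_n. \tag{5}
$$

Every value $\mathcal G_s(W_s)$ is at least $\mathcal G^*$, so $s^n$ is kept. Since $s^n$ is the parent of $s^{2n}$, induction shows that (5) holds at every stage.

The first stage with $\epsilon_n\le\epsilon$ has $n\le\sqrt{2m/\delta}$. Stage $n$ takes at most $2n(2n+1)^N\le(3n)^{N+1}$ odd rounds. The total number of rounds is therefore at most $4(3n)^{N+1}\le4(18m/\delta)^{(N+1)/2}$.

**Part (b).** With $s=q(Y)$, the coupling term in (2) majorizes $\lambda\mathcal A$ and has the same value and gradient at $Y$. Thus $H=\lambda\mathcal A$ satisfies the hypotheses of Lemma 1. Apply the lemma with $k=\lfloor K/2\rfloor$.

**Part (c).** By (5), every kept $s$ satisfies

$$
\mathcal G^*\le\mathcal G(W_s)\le\mathcal G_s(W_s)\le\mathcal G^*+2\epsilon_n .
$$

For large $n$, condition (3) gives $|q(W_s)-q(W^*)|=\mathcal O(1/n)$. The function $A$ is strongly concave on bounded intervals, so $\mathcal G_s(W_s)-\mathcal G(W_s)\le2\epsilon_n$ gives $|s-q(W_s)|=\mathcal O(1/n)$.

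Since $\tau$ is Lipschitz, the points of $\mathcal T_n$ are $\Omega(1/n)$ apart. Thus $\mathcal O(1)$ tuples are kept, and each has at most $2^N$ children. Stage $n$ takes $\mathcal O(n)$ rounds, which proves the claim. ∎

**Genericity of (3).** A closed convex function with bounded sublevel sets grows at least linearly. Since $\mathcal A\ge0$, the convex function

$$
\chi(X)=\sup_W\ \langle X,W\rangle-\mathcal G(W)
$$

is finite near $0$, and there the supremum is attained.

By Alexandrov's theorem, a finite convex function on an open set has a second-order Taylor expansion almost everywhere. At such a point $X$, there is $M$ with $\chi(X+V)\le\chi(X)+\langle\nabla\chi(X),V\rangle+M\|V\|^2$ for all small $V$.

If $W$ is $\epsilon$-optimal for $\mathcal G-\langle X,\cdot\rangle$, then $\chi(X+V)\ge\chi(X)-\epsilon+\langle V,W\rangle$. Maximizing over $\|V\|=\sqrt\epsilon$ gives $\|W-\nabla\chi(X)\|\le(1+M)\sqrt\epsilon$. This implies (3), because $q$ is locally Lipschitz. ∎

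## Appendix B: Proof of Theorem 2

We show that PoolAMP with parameter $\delta\le1/2$ has normalized error $\mathcal O(\delta)$. Throughout this appendix, we use the units of Section 4.3, divide $\mathcal G$ by $LR^2$, and use the averaged inner product $\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$. Vectors in $\mathbb R^m$ are treated in the same way. Thus $\|W^*\|\le1$. For a positive semidefinite operator $B$, write $\|X\|_B^2=\langle X,BX\rangle$.

### B.1 Reduction to a convex problem with unknown weights

Let $\xi_{ij}\in[0,1]$ be the value of $A'/a$ at the original squared distance between $w_i^*$ and $w_j^*$, and set $\xi_{ii}=0$. Define

$$
(\Xi W)_i=\frac1m\sum_j\xi_{ij}w_j,\qquad d_i=\frac1m\sum_j\xi_{ij}.
$$

Choose a multiple $b_i$ of $\delta$ in $[d_i+\delta,d_i+2\delta]$. Put $D=\operatorname{diag}(d_i)$, $B=\operatorname{diag}(b_i)$ and $\Lambda=B-\Xi$. Since $-D\preceq\Xi\preceq D$, we have $\delta I\preceq B\preceq2I$ and $\delta I\preceq\Lambda\preceq2B$. Define

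$$
\Phi(W)=\frac1m\sum_if_i(w_i)+\frac12\|W\|_{D-\Xi}^2,\qquad
\Psi(W)=\frac1m\sum_if_i(w_i)+\frac12\|W\|_\Lambda^2 .
$$

By (2) with $s=q(W^*)$, we have $\mathcal G(W)-\mathcal G^*\le\Phi(W)-\Phi(W^*)$. In particular, $W^*$ minimizes $\Phi$.

Also $\frac\delta2\|W\|^2\le\Psi(W)-\Phi(W)\le\delta\|W\|^2$. Hence the minimizer $\bar W$ of $\Psi$ satisfies $\|\bar W\|^2\le2$, and for all $W$,

$$
\mathcal G(W)-\mathcal G^*\le\Psi(W)-\Psi(\bar W)+\delta. \tag{6}
$$

Let $P_i=\operatorname{prox}_{f_i/b_i}$, and let $P$ apply these non-expansive maps column by column. Put $\bar U=B^{-1}\Xi\bar W$. Optimality of $\bar W$ gives $P(\bar U)=\bar W$, and we have $\|\bar U\|^2\le2/\delta^2$. Define

$$
g(U)=BU-\Xi P(U),\qquad \mathcal E(U)=\langle g(U),U-\bar U\rangle .
$$

**Lemma 2.** *For every $U$,*

$$
\Psi(P(U))-\Psi(\bar W)\le4\mathcal E(U),\qquad
\delta\|U-\bar U\|^2\le8\mathcal E(U),\qquad
\|g(U)\|^2\le32\mathcal E(U).
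$$

*Proof.* Put $x=P(U)-\bar W$ and $p=U-\bar U-x$. Then $g(U)=Bp+\Lambda x$, and this is a subgradient of $\Psi$ at $P(U)$. Monotonicity of each $\partial f_i$ gives $\langle Bp,x\rangle\ge0$. Let

$$
E=\|p\|_B^2+\langle Bp,x\rangle+\|x\|_\Lambda^2 .
$$

We have $\mathcal E=E+\langle\Lambda x,p\rangle$ and $|\langle\Lambda x,p\rangle|\le\sqrt2\|x\|_\Lambda\|p\|_B\le E/\sqrt2$. Thus $E\le4\mathcal E$. The three claims now follow from

$$
\langle g,x\rangle\le E,\qquad \delta\|p+x\|^2\le2E,\qquad \|g\|^2\le4\|p\|_B^2+8\|x\|_\Lambda^2\le8E. \qquad∎
$$

With $\gamma=1/32$ and $e=U-\bar U$, Lemma 2 gives

$$
\|e-\gamma g(U)\|^2\le\|e\|^2-\mathcal E(U)/32. \tag{7}
$$

### B.2 A sampled process

We now approximate the iteration $U\mapsto U-\gamma g(U)$ by a random process. The process uses the unknown weights and serves only to prove that a good script exists. Set

$$
\nu=2^{-13},\qquad \ell=\Big\lceil\log_2\frac2{\nu\delta}\Big\rceil,\qquad s=\frac{9(\ell+1)}{\nu\delta}.
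$$

The state consists of a list of atoms, a matrix $U$, and a vector $M\in[0,\infty)^m$. Each $u_j$ is a non-negative combination of atoms with coefficient sum $M_j$. Initially $U=0$ and $M=0$. One step has three parts.

*Approximation.* Let $W=P(U)$, and define $r_j\ge1$ by

$$
r_j^2=1+|w_j|^2+\nu b_jM_j^2 .
$$

Let $\mu_j$ be the least power of two that is at least $r_j/\sqrt{\nu b_j}$. Then $\mu_j\ge\max\{1,M_j\}$, so $u_j/\mu_j$ lies in the convex hull of the atoms.

Maurey's lemma says that a point in the convex hull of vectors of norm at most one is within $n^{-1/2}$ of an average of $n$ of them. For $l=0,\dots,\ell$, apply it with $n_{jl}=\lceil4^{l+1}/(\nu b_j)\rceil$, breaking ties by a fixed rule. We obtain $u_{jl}$, equal to $\mu_j$ times an average of $n_{jl}$ atoms, with $|u_{jl}-u_j|\le2^{-l}r_j$.

Set $x_{j0}=P_j(u_{j0})$, and $x_{jl}=P_j(u_{jl})-P_j(u_{j,l-1})$ for $l\ge1$. Then

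$$
|x_{jl}|\le3\cdot2^{-l}r_j,\qquad \Big|\sum_lx_{jl}-w_j\Big|\le2^{-\ell}r_j. \tag{8}
$$

*Sampling.* Call $j$ *light* if $r_j\le2^\ell\|r\|$. For each light $j$ and each $l$, select $(j,l)$ independently with probability

$$
\pi_{jl}=\min\Big\{1,\ \frac{s\,b_j4^{-l}r_j^2}{m\|r\|^2}\Big\}.
$$

*Update.* Add the normalized selected vectors $x_{jl}$ to the atoms. With sums over the selected pairs, put

$$
y_i=\frac1m\sum\frac{\xi_{ij}x_{jl}}{\pi_{jl}},\qquad
Z_i=\frac1m\sum\frac{\xi_{ij}|x_{jl}|}{\pi_{jl}},
$$

$$
U^+=(I-\gamma B)U+\gamma Y,\qquad M^+=(I-\gamma B)M+\gamma Z .
$$

This preserves the representation of each $u_i$ by atoms.

### B.3 Error and size of one step

Expectations in this subsection are conditional on the current state.

By (8) and the definition of light clients, the bias satisfies

$$
\|\mathbb EY-\Xi W\|\le2^{-\ell}\|r\|+\frac1m\sum_{j\text{ not light}}r_j\le2^{1-\ell}\|r\|\le\nu\delta\|r\|. \tag{9}
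$$

Since $\frac1m\sum_i\xi_{ij}^2\le b_j$, both $\mathbb E\|Y-\mathbb EY\|^2$ and $\mathbb E\|Z-\mathbb EZ\|^2$ are at most

$$
\sum_{j\text{ light},\ \pi_{jl}<1}\frac{b_j|x_{jl}|^2}{m^2\pi_{jl}}\le\frac{9(\ell+1)}s\|r\|^2=\nu\delta\|r\|^2. \tag{10}
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb EZ_i\le\frac6m\sum_j\xi_{ij}r_j\le6\sqrt{b_i}\,\|r\|. \tag{11}
$$

A selected atom is produced by at most two consecutive script queries, whose total size is at most $2n_{jl}=\mathcal O(4^l/b_j)$. The expected size added in one step is therefore at most

$$
\sum_{j\text{ light},\,l}2n_{jl}\pi_{jl}=\mathcal O(s(\ell+1))=\mathcal O(\delta^{-1}\log^2(1/\delta)). \tag{12}
$$

Combining (7), (9) and (10) gives

$$
\mathbb E\|e^+\|^2\le\|e\|^2-\mathcal E/32+\nu\delta\|e\|^2+3\nu\delta\|r\|^2 .
$$

By convexity of the square and (11),

$$
\big((1-\gamma b_i)M_i+\gamma\mathbb EZ_i\big)^2\le(1-\gamma b_i)M_i^2+36\gamma\|r\|^2 .
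$$

Together with (10), this yields

$$
\mathbb E\|M^+\|^2\le\|M\|^2-\|M\|_B^2/32+2\|r\|^2 .
$$

Non-expansiveness of $P$ and $\|\bar W\|^2\le2$ give

$$
\|r\|^2\le5+2\|e\|^2+\nu\|M\|_B^2. \tag{13}
$$

Let $\mathcal L=\|e\|^2+\nu\delta\|M\|^2$. The last bounds imply

$$
\begin{aligned}
\mathbb E\mathcal L^+
&\le\mathcal L-\frac{\mathcal E}{32}+11\nu\delta\|e\|^2-\nu\delta\Big(\frac1{32}-5\nu\Big)\|M\|_B^2+25\nu\delta\\
&\le\mathcal L-\frac{\mathcal E}{64}-\frac{\nu\delta}{64}\|M\|_B^2+\delta\\
&\le\Big(1-\frac\delta{512}\Big)\mathcal L+\delta .
\end{aligned} \tag{14}
$$

Here we used $\delta\|e\|^2\le8\mathcal E$, $88\nu\le1/64$ and $B\succeq\delta I$.

### B.4 Completing the proof

Let $T_0=\lceil512\delta^{-1}\log(2/\delta^2)\rceil$ and $T_1=T_0+\lceil1/\delta\rceil$. Since $\mathcal L_0\le2/\delta^2$, the last line of (14) gives $\mathbb E\mathcal L_{T_0}\le513$. Summing its middle line over $T_0\le k<T_1$ gives a non-random $T<T_1$ with

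$$
\mathbb E\,\mathcal E(U^T)=\mathcal O(\delta).
$$

By (13) and (14), we also have $\mathbb E\|r^k\|^2=\mathcal O(\delta^{-3})$ for all $k$.

We can now specify the pool. The server draws independent uniform variables $\omega_{kjl}\in[0,1]$ for $k<T_1$, $j\le m$ and $l\le\ell$. Client $j$ joins the pool if $\omega_{kjl}\le2s4^\ell/m$ for some $k$ and $l$. The expected pool size is $\delta^{-\mathcal O(1)}$.

Realize the sampled process by selecting $(j,l)$ in step $k$ when $\omega_{kjl}\le\pi_{jl}$. Light clients have $\pi_{jl}\le2s4^\ell/m$, so every selected client is in the pool.

By Markov's inequality and (12), the following hold together with probability at least $9/10$:

- $\mathcal E(U^T)=\mathcal O(\delta)$;
- the pool size and $\max_{k<T_1}\|r^k\|$ are $\delta^{-\mathcal O(1)}$;
- the total size of the selected queries is $\mathcal O(\delta^{-2}\log^3(1/\delta))$.

On this event, every $\mu_j$ in a selected query is $\delta^{-\mathcal O(1)}$, because $j$ is light. For large enough $C$, the selected queries therefore form one of the scripts that PoolAMP runs.

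Each selected pair has $|x_{jl}|/(m\pi_{jl})\le3\cdot2^\ell\|r\|^2$. This follows from (8), lightness, $r_j\ge1$ and $sb_j\ge1$. Hence $|u_i^T|\le M_i^T\le\delta^{-\mathcal O(1)}$ for every client $i$. Since $u_i^T$ lies in the span of the atoms, Step 3 sends client $i$ a point $\hat u_i$ within $\delta$ of $u_i^T$, with step size $1/b_i$.

The map $g$ is $3$-Lipschitz and vanishes at $\bar U$. Moreover, $\|U^T-\bar U\|=\mathcal O(1)$ by Lemma 2. Thus

$$
\mathcal E(\hat U)\le\mathcal E(U^T)+6\delta\|U^T-\bar U\|+3\delta^2=\mathcal O(\delta).
$$

By Lemma 2 and (6), the replies $P(\hat U)$ have normalized error $\mathcal O(\delta)$. Step 4 returns a solution that is at least as good.

It remains to count rounds. Each query and each list entry has $\delta^{-\mathcal O(1)}$ choices, so there are $\exp(\mathcal O(Q\log(1/\delta)))$ scripts. Each net lies in dimension at most $2Q$ and can be chosen with $\exp(\mathcal O(Q\log(1/\delta)))$ points. This gives the stated bound. ∎

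## Appendix C: Proof of Theorem 3

### C.1 Removing constraints from the losses

Both lower bounds first use losses that take the value $+\infty$. The following lemma transfers them to smooth losses.

**Lemma 3.** *Fix $R_0<R$, $D_0<\infty$ and $\epsilon'>\epsilon$. Consider a family of instances with closed convex losses and $\mathcal G^*-\min\mathcal F\le D_0$. Suppose that each instance has an orthogonal projection $\Pi$ such that $F_i=F_i\circ\Pi$ for all $i$, and $\|\Pi W\|\le R_0$ on $\operatorname{dom}\mathcal F$.*

*If $K$ rounds achieve error $\epsilon$ for all real-valued losses with Lipschitz gradients that satisfy Assumption 1, then $K+1$ rounds achieve error $\epsilon'$ on this family, with the same success probability.*

*Proof.* Let $F_i^\eta(w)=\min_pF_i(p)+|w-p|^2/(2\eta)$. This Moreau envelope is real-valued and convex, and has a Lipschitz gradient. Let $\mathcal G^\eta\le\mathcal G$ be the corresponding objective.

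Applying $\Pi$ does not increase $\mathcal G^\eta$, and $\mathcal G^\eta$ is coercive on the range of $\Pi$. Thus it has a minimizer of norm at most $R_0+\sqrt{2\eta D_0}$, which is at most $R$ for small $\eta$.

One query to $F_i$ simulates one query to $F_i^\eta$. Indeed, if $p=\operatorname{prox}_{(\gamma+\eta)F_i}(u)$, then the required reply is $w=(\eta u+\gamma p)/(\gamma+\eta)$, with value $F_i(p)+|w-p|^2/(2\eta)$.

Given the output $W$, use one more round to obtain $P=\operatorname{prox}_{\eta\mathcal F}(W)$. For $t>0$, concavity of $A$ gives

$$
A(|x+y|^2)\le(1+t)A(|x|^2)+a(1+1/t)|y|^2 .
$$

Summing over pairs with $t=\eta L$ yields

$$
\mathcal G(P)-\min\mathcal F\le(1+\eta L)\big(\mathcal G^\eta(W)-\min\mathcal F\big).
$$

The error of $P$ is therefore at most $\epsilon+\eta L(D_0+\epsilon)$, which is at most $\epsilon'$ for small $\eta$. ∎

### C.2 A concave family of dimension $N$

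View $y\in\mathbb R^N$ as a symmetric $m\times m$ matrix with zero diagonal and rows $y_{i\cdot}$. For a constant $\kappa$, put

$$
x_i(y)=\big(\sqrt{t_0/2}\,e_i-y_{i\cdot},\ \kappa y\big)\in\mathbb R^{m+N}.
$$

If client $i$ uses the parameter $y^i$, then

$$
|x_i(y^i)-x_j(y^j)|^2=t_0+\sqrt{2t_0}\,(y^i_{ij}+y^j_{ij})+|y^i_{i\cdot}-y^j_{j\cdot}|^2+\kappa^2|y^i-y^j|^2 .
$$

The quadratic Taylor term of $\mathcal A(x_1(y^1),\dots,x_m(y^m))$ at zero is therefore

$$
\sum_{i<j}\Big[t_0A''(t_0)(y^i_{ij}+y^j_{ij})^2+A'(t_0)\big(|y^i_{i\cdot}-y^j_{j\cdot}|^2+\kappa^2|y^i-y^j|^2\big)\Big]. \tag{15}
$$

When all $y^i$ equal $y$, this is at most $(4t_0A''(t_0)+2mA'(t_0))|y|^2$, which is negative for $y\ne0$ by (4). Fix $\kappa$ so large that (15) is positive definite on the subspace $y^1=0$.

Choose $\zeta>0$ with $a_0:=A'(t_0+2\zeta)>0$. Choose a small closed ball $\mathcal B\subset\mathbb R^N$ around zero such that, on $\mathcal B^m$, the attention term is $C^2$ and strongly convex in $(y^2,\dots,y^m)$, and all squared distances are at most $t_0+\zeta$.

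For $i\ge2$, define $f_i$ on $x_i(\mathcal B)$ as minus the linear Taylor term of $\lambda\mathcal A$ in $y^i$ at zero, and set $f_i=+\infty$ elsewhere. Let

$$
V(y)=\min_{x_2,\dots,x_m}\ \sum_{i\ge2}f_i(x_i)+\lambda\mathcal A(x_1(y),x_2,\dots,x_m).
$$

At $y=0$, the minimizer has $y^2=\dots=y^m=0$, which is interior. By the implicit function theorem, $V$ is $C^2$ near zero. Its quadratic Taylor term is $\lambda$ times the minimum of (15) over $y^2,\dots,y^m$. That term is negative definite, since one may take all $y^i$ equal. Hence $V$ is $\mu$-strongly concave on a cube around zero, for some $\mu>0$.

Let $T\ge8$ be a large integer, and let $\mathcal Z$ be the set of points of $T^{-1}\mathbb Z^N$ in this cube. Then $n:=|\mathcal Z|\ge c_1T^N$, where $c_1>0$ does not depend on $T$. For every probability vector $\theta$ on $\mathcal Z$,

$$
V\Big(\sum_z\theta_zz\Big)-\sum_z\theta_zV(z)\ge\frac\mu4\sum_{z,z'}\theta_z\theta_{z'}|z-z'|^2\ge\frac{\mu(1-|\theta|^2)}{4T^2}. \tag{16}
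$$

### C.3 One chain for each grid point

Set $K=\lfloor nT/4\rfloor$ and $r=\sqrt{1-1/T}$. Consider square-summable sequences with entries in $\mathbb R^{\mathcal Z}$, indexed by *levels* $0,1,2,\dots$. Identify $\mathbb R^{\mathcal Z}$ with level $0$. Let $S$ be the right shift and $S^*$ the left shift.

The vectors $k_z=T^{-1/2}\sum_{t\ge0}r^tS^te_z$ are orthonormal and satisfy

$$
S^*k_z=rk_z,\qquad (I-rS)k_z=T^{-1/2}e_z. \tag{17}
$$

Let $\mathcal K$ be their span. Let $\mathcal H_j$ be the span of $\mathcal K$ and the levels $0,\dots,j$. By (17), we have $S\mathcal H_j\subset\mathcal H_{j+1}$ and $S^*\mathcal H_j\subset\mathcal H_j$. We work in the finite-dimensional space $\mathcal H=\mathcal H_{K+1}$.

A model is a triple $(x,p,v)\in\mathbb R^{m+N}\times\mathcal H\times\mathcal H$. The *base instance* has the following losses, which equal $+\infty$ outside the stated domains.

- **Client 1** has loss $-\sum_z\theta_zV(z)$ on the set
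$$
x=x_1\Big(\sum_z\theta_zz\Big),\qquad p=T^{-1/2}\theta+rSv,\qquad v\in\mathcal H_K,\quad|v|\le1 .
$$
Here $\theta$ is a probability vector, which is determined linearly by level $0$ of $p$.

- **Each client $i\ge2$** has loss
$$
f_i(x)+\sum_z\big(\langle p,k_z\rangle-\tfrac34\big)_+
$$
on the set $p=v$, $|p|\le1$.

These losses are closed and convex. Their domains are compact and bounded independently of $T$.

Consider a feasible point, and let $\Delta^2=|p_1-p_2|^2+|v_1-v_2|^2$. By (16) and monotonicity of $A$,

$$
\mathcal G\ge\frac{\mu(1-|\theta|^2)}{4T^2}+\lambda a_0\min\{\zeta,\Delta^2\}+\sum_z\big(\langle p_2,k_z\rangle-\tfrac34\big)_+. \tag{18}
$$

The constraints and (17) give

$$
(I-rS)\Big(p_2-\sum_z\theta_zk_z\Big)=p_2-p_1+rS(v_1-v_2).
$$

Since $1/(1-r)\le2T$, it follows that $|p_2-\sum_z\theta_zk_z|\le3T\Delta$.

If $|\theta|^2\le15/16$ or $\Delta\ge1/(48T)$, then one of the first two terms of (18) is $\Omega(T^{-2})$. Otherwise some $\theta_z\ge15/16$, so $\langle p_2,k_z\rangle\ge7/8$ and the last term is at least $1/8$. The base instance thus satisfies

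$$
\mathcal G\ge c_2/T^2\quad\text{everywhere}, \tag{19}
$$

where $c_2>0$ does not depend on $T$.

The *instance planted at $z$* deletes the term indexed by $z$ from the losses of clients $2,\dots,m$. Its objective is still non-negative. It equals zero when $\theta=e_z$, the $x_i$ attain $V(z)$, and $p_i=v_i=k_z$ for all $i$.

### C.4 The resisting oracle

Let $D=\dim\mathcal H+2m(K+1)$. We hide $\mathcal H$ by a linear isometry $J:\mathcal H\to\mathbb R^D$, giving the clients the losses $F_i(x,J^\top p,J^\top v)$. Orthogonal projection does not increase $\mathcal A$. Hence (19) remains valid, and the planted optimal value remains zero.

Fix a deterministic method with $K$ rounds. We construct $J$ while running the method on the base instance. At each time, $J$ is defined on a subspace $\mathcal V\subset\mathcal H$, which initially is level $0$.

Whenever we enlarge $\mathcal V$ by an orthogonal unit vector, we map it to a unit vector orthogonal to $J\mathcal V$ and to all $p$- and $v$-blocks that the method has produced. The choice of $D$ makes this possible. After the output, we complete $J$ in the same way. Consequently, $J^\top$ maps each block of a query or output to an already determined vector of the current $\mathcal V$. From now on we describe queries and replies by these images.

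We maintain that $S^*\mathcal V\subset\mathcal V$, and that $\mathcal V\subset\mathcal H_j$ after $j$ rounds. Consider a query with blocks $\bar p,\bar v\in\mathcal V$.

*Client 1.* The proximal problem separates in $\theta$ and $v$. The vector $v$ minimizes $|rv-S^*\bar p|^2+|v-\bar v|^2$ over the unit ball of $\mathcal H_K$. It is therefore a multiple of $\bar v+rS^*\bar p\in\mathcal V$. We add $Sv$ to $\mathcal V$, after which both blocks of the reply lie in $\mathcal V$.

*Client $i\ge2$.* Let $c=(\bar p+\bar v)/2$, and let $p$ be the reply. Since $|p|\le1$, at most one $z$ has $\langle p,k_z\rangle\ge3/4$. If there is none, then $p$ is a multiple of $c$ and lies in $\mathcal V$.

If there is one, optimality gives $c=(1+\alpha)p+\beta k_z$ with $\alpha,\beta\ge0$. Then $c\ne0$ and $\langle c,k_z\rangle\ge\frac34|c|$, so

$$
\operatorname{dist}(k_z,\mathcal V)^2\le7/16<1/2. \tag{20}
$$

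We *mark* $z$ and add $k_z$ to $\mathcal V$. The reply then lies in $\mathcal V$.

Finally, if the output is feasible, we mark each $z$ for which some client $i\ge2$ has $\langle p_i,k_z\rangle\ge3/4$, and add $k_z$ to $\mathcal V$. Inequality (20) holds here too, since $p_i\in\mathcal V$ and $|p_i|\le1$.

### C.5 The determinant potential

**Lemma 4.** *At most $2(n+K)/T$ grid points are marked.*

*Proof.* Let $\Gamma$ be the Gram determinant of the projections onto $\mathcal V^\perp$ of the unmarked vectors $k_z$. The empty determinant is $1$. Hadamard's inequality gives $\Gamma\le1$. Initially $\Gamma=r^{2n}$.

When a new $z$ is marked, we have $\Gamma_{\rm old}=\operatorname{dist}(k_z,\mathcal V)^2\,\Gamma_{\rm new}$. By (20), $\Gamma$ at least doubles.

Now suppose that we add $Sv\notin\mathcal V$, where $v\in\mathcal V$. Compute the Gram determinant of $Sv$ and the unmarked $k_z$, modulo $\mathcal V$, in two orders. This gives

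$$
\Gamma_{\rm new}\operatorname{dist}(Sv,\mathcal V)^2=\Gamma_{\rm old}\operatorname{dist}(Sv,\mathcal V+\mathcal K)^2. \tag{21}
$$

To compare the two distances, we use the classical Blaschke factor

$$
\Theta=(S^*-rI)(I-rS^*)^{-1}=-rI+(1-r^2)\sum_{t\ge1}r^{t-1}(S^*)^t .
$$

It is a contraction, because for every $y$,

$$
|(I-rS^*)y|^2-|(S^*-rI)y|^2=(1-r^2)(|y|^2-|S^*y|^2)\ge0 .
$$

By (17), $\Theta$ vanishes on $\mathcal K$. Since $S^*\mathcal V\subset\mathcal V$ and $S^*Sv=v$, we have $\Theta\mathcal V\subset\mathcal V$ and $\Theta Sv\in-rSv+\mathcal V$. For all $v'\in\mathcal V$ and $k\in\mathcal K$, it follows that

$$
|Sv-v'-k|\ge|\Theta(Sv-v'-k)|\ge r\operatorname{dist}(Sv,\mathcal V).
$$

By (21), $\Gamma_{\rm new}\ge r^2\Gamma_{\rm old}$.

There is at most one such step per round. If $h$ points are marked, then $2^hr^{2(n+K)}\le1$. Since $r^{2T}=(1-1/T)^T\ge1/4$, we obtain $h\le2(n+K)/T$. ∎

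With $T\ge8$ and $K\le nT/4$, Lemma 4 shows that at most $3n/4$ points are marked. Choose an unmarked $z$.

Near every reply, the base loss agrees with the loss planted at $z$. By convexity, the reply also solves the planted proximal problem, and it has the same loss value. The method therefore produces the same output on both instances. The output is either infeasible or has the same objective value on both. By (19), its error on the planted instance is at least $c_2/T^2$.

Take $T=\lfloor\sqrt{c_2/(3\epsilon)}\rfloor$. Then $K=\Omega(T^{N+1})=\Omega(\epsilon^{-(N+1)/2})$ rounds do not suffice for error $2\epsilon$. Choose $R$ larger than the uniform bound on the domains in Section C.3, and apply Lemma 3 with $\epsilon'=2\epsilon$. ∎

## Appendix D: Proof of Theorem 4

Write $m=2k$, and set

$$
\lambda=1,\quad \beta=64,\quad \kappa^2=2\beta^2,\quad h=\frac1{4m\beta},\quad R^2=2m,\quad \epsilon=mk^2h^2=2^{-18}m .
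$$

We first use $A_0(t)=\min\{t,(1+t)/2\}$ and smooth its corner afterwards. For $s,t\ge0$ and $|y|\le h$,

$$
\frac s2\le A_0(t+s)-A_0(t)\le s,\qquad A_0(1-2y)=1-\frac32y-\frac12|y|. \tag{22}
$$

**The base instance.** Each client's model is restricted to the form $(x,\kappa y)$, where $x\in\mathbb R^k$ and $y\in[-h,h]^{k\times k}$. We regard $y$ as a vector with $k^2$ entries.

- Client $i\le k$ has $x=e_i$ and loss $\beta|y|^2$.
- Client $k+j$, for $j\le k$, has $x$ equal to column $j$ of $y$, and loss $\beta|y|^2+\frac32\sum_iy_{ij}$.

Every feasible $W$ satisfies $\|W\|^2\le33m/32<R^2$.

Let $y^l$ be the parameter of client $l$, and put $C_0=\binom k2A_0(2)+k^2$. Apply (22). For entry $(i,j)$, keep only the disagreements with client $k+j$. This gives

$$
\mathcal G\ge C_0+\sum_{i,j\le k}\Big[-\frac12|y^{k+j}_{ij}|+\sum_{l=1}^m\Big(\beta(y^l_{ij})^2+\beta^2(y^l_{ij}-y^{k+j}_{ij})^2\Big)\Big].
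$$

For real $s$ and $y$, we have $\beta s^2+\beta^2(s-y)^2\ge(\beta-1)y^2$. Each bracket is thus at least $-|y|/2+m(\beta-1)y^2$, with $y=y^{k+j}_{ij}$. This expression decreases in $|y|$ on $[0,h]$. With $C_1=C_0+k^2(m\beta h^2-h/2)$, we obtain

$$
\mathcal G\ge C_1-\epsilon\quad\text{everywhere}. \tag{23}
$$

**The planted instances.** Let $z\in\{-h,h\}^{k\times k}$ and $\varrho=kh/4$. In every loss, replace $|y|^2$ by

$$
|y|^2-(\varrho-|y-z|)_+^2 .
$$

This function is convex. Indeed, $|y|^2-|y-z|^2$ is affine, and $s\mapsto s^2-(\varrho-s)_+^2$ is convex and non-decreasing on $[0,\infty)$.

Let $\mathcal G_z$ be the planted objective, and evaluate it at $y^1=\dots=y^m=z$. Each column of $z$ has squared norm $kh^2$, and two columns have squared distance at most $4kh^2$. By (22),

$$
\min\mathcal G_z\le C_1+3k^3h^2-m\beta\varrho^2=C_1-\tfrac52\epsilon. \tag{24}
$$

Now round the corner of $A_0$ to obtain an attention-inducing $A$ with $a=1$ and $|A-A_0|\le\epsilon/(8N)$. Each objective changes by at most $\epsilon/8$. By (23) and (24), the base objective is everywhere at least $\min\mathcal G_z+5\epsilon/4$. Also $LR^2=4m^2$, so $\delta=2^{-20}/m$.

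**Indistinguishability.** Choose $z$ uniformly at random. For fixed $y$, the event $|y-z|\le\varrho$ forces $z$ to disagree with the signs of $y$ in at most $k^2/16$ entries, where zero entries are given arbitrary signs. By Hoeffding's inequality, its probability is at most

$$
\exp\big(-2(7/16)^2k^2\big)\le e^{-m^2/12}.
$$

Fix the random seed of a method with $K+1$ rounds, and run it on the base instance. Its replies and output contain at most $m(K+2)$ parameters $y$. Suppose that all of them are farther than $\varrho$ from $z$. Then the base and planted losses agree near each of them. By convexity, the two runs coincide, so the error on the planted instance is at least $5\epsilon/4$.

Averaging over the seed, we find a $z$ for which the method achieves error $6\epsilon/5$ with probability at most $m(K+2)e^{-m^2/12}$. Lemma 3, with $\epsilon'=6\epsilon/5$, now shows that a method as in the theorem must satisfy

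$$
m(K+2)e^{-m^2/12}\ge\tfrac12 . \qquad∎
$$
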